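# A Square Law for Multiplier-Based Slate Decoding on Static Catalogues

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual decoders build a slate of $K$ distinct items by repeatedly taking the item that maximises its relevance plus a multiplier times its contribution to a constraint. Moor et al. recently proposed such a decoder, with a regret bound of $O(\sqrt K)$ when scores do not drift. We show that this bound fails because allocated items leave the catalogue, and we determine what can replace it.

We consider static scores and contributions in $[0,1]$, and targets proportional to $K$. A decoder may be randomised, but it reaches the catalogue only through top-$m$ queries with multipliers of its choice, where $m=o(K)$. Suppose it keeps the expected constraint violation at $o(K)$. Then, on instances whose optimal average relevance is at least $z$, it cannot guarantee an average above $z^2+o(1)$. A new multiplier rule attains this value, so the minimax regret of the class is $(1/4+o(1))K$. Regret and violation cannot both be sublinear even if all contributions are known in advance. As the number of constraints grows, the best fraction of all targets that the class can guarantee on long slates tends to exactly $1-1/e$.

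## 1 Introduction

Generative recommender systems produce slates one item at a time, and these slates must often meet quotas for novelty or exposure. An attractive way to enforce a quota is to add a Lagrangian term to the scores and adjust its multiplier during decoding. This needs no retraining and only one maximisation per position.

Moor et al. [1] follow this approach in their Stochastic Primal-Dual Decoder (SPDD). For step size $\eta$, they state a violation bound of order $1/\eta$, and a regret bound of order $1/\eta+\eta K$ plus a term proportional to the drift of the scores. For static scores, both bounds can therefore be made $O(\sqrt K)$. We ask how much a better multiplier rule could achieve.

The answer depends on a feature that separates slates from ordinary online allocation: each item can be used only once. A multiplier exposes only items on the upper convex hull of the remaining catalogue. The optimal slate may lie just beneath that hull, and the decoder finds this out only after filling positions with the items above it. We quantify this loss exactly.

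Our contributions, all for static scores and contributions in $[0,1]$, are the following.

* **A lower bound for every multiplier rule.** A decoder restricted to top-$o(K)$ queries, with violation $o(K)$, cannot guarantee relevance above $\mathrm{OPT}^2/K+o(K)$. Its worst-case regret is at least $(1/4-o(1))K$. A smaller linear bound holds when the contributions are known.
* **A matching decoder.** We give a rule with the same feedback and cost as SPDD. It collects $\mathrm{OPT}^2/K-O(\sqrt{K\log K})$ with violation $O(\sqrt{K\log K})$. In contrast, SPDD with $\eta K\to\infty$ can lose an arbitrarily large share of the optimum, even when $\mathrm{OPT}$ is close to $K$.
* **An exact threshold for many constraints.** For any fixed number of constraints, a multiplier rule achieves a $1-1/e$ share of the optimum and of every target, up to $o(K)$. With sufficiently many constraints, top-$o(K)$ queries cannot guarantee any larger constant share of the targets.

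Section 2 discusses earlier work and Section 3 defines the model. Section 4 presents the decoder and the bounds, Section 5 examines SPDD, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

*Multiplier Control in Recommendation.* Morik et al. [6] and Brantley et al. [7] adjust ranking scores by feedback to meet exposure goals across requests. In that setting the catalogue is restored for each request. SPDD [1] runs the feedback loop within one slate, where the catalogue depletes. Tomasi et al. [2] use a related update for discrete diffusion.

*Online Constrained Optimisation.* Dual methods achieve regret of order roughly $\sqrt K$ when each round brings an independent, identically distributed menu of actions [3, 4, 5]. With adversarial inputs, sublinear regret and violation are incompatible [8], and one obtains competitive ratios that depend on the slack of the constraints [4, 9]. Those impossibility results use inputs that change over time. Our catalogue is fixed, and the menu changes only through the decoder's own choices. We borrow the standard device of two instances that agree until a commitment has been made.

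*Multiobjective Greedy Selection.* Udwani [10] and Spaeh and Miyauchi [11] maximise several monotone submodular functions at once. The latter obtain a factor approaching $1-1/e$ by applying the greedy recursion of [12] to all objectives. Our Statement 4 adapts their argument, using online gradient descent [13] so that only one maximisation per position is needed. Our main addition here is the converse. For multiplier decoders, $1-1/e$ is a barrier already for *additive* objectives, where the hardness of submodular maximisation plays no role. The nested random sets in the proof follow an idea of Karp, Vazirani and Vazirani [14].

## 3 Decoding as Optimisation over a Depleting Catalogue

### 3.1 Allocation with Static Scores

There are $M\ge K$ items. Item $j$ has a *relevance* $p_j\in[0,1]$ and a *bid* $b_j\in[0,1]$, which is its contribution to the constraint. For a set $S$, write $p(S)$ and $b(S)$ for the sums. Given a target $R$, let

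$$\mathrm{OPT}=\max\{p(S):\ |S|=K,\ b(S)\ge R\}.$$

The instance is *feasible* if such a set exists. A slate $S$ has

$$\mathrm{Regret}=\mathrm{OPT}-p(S),\qquad \mathrm{Viol}=(R-b(S))_+ .$$

This is the problem of [1] with drift parameter $\sigma_x=0$, which isolates the primal-dual terms of their bound. As in their proofs, the scores are not required to sum to one. If they were, a static slate would have relevance at most $1$, and a regret bound of $O(\sqrt K)$ would be vacuous.

### 3.2 Multiplier Decoders

**Definition 1.** A *multiplier decoder with window $m\ge1$* knows $K$, $M$ and $R$. A *query* $\lambda\ge0$ returns the indices, relevances and bids of the $m$ unallocated items with the largest $p_j+\lambda b_j$, with ties broken by lowest index. The decoder may randomise and may make any finite number of queries between allocations. It allocates $K$ items irrevocably, each of which must have been returned by an earlier query.

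The class includes SPDD, fixed-weight scalarisation, and every rule that computes the multiplier from the constraint slack. It also includes decoders that first map the entire upper hull with free queries. Our lower bounds hold for the whole class. Our algorithms use its weakest form: one query per position, $m=1$, and only the bid of the selected item as feedback.

Some restriction on access is necessary, since a decoder that reads the whole catalogue can solve the static problem offline.

## 4 Optimal Multiplier-Based Inference

### 4.1 Ascending Primal-Dual Decoding

We first give the intuition. Suppose that $n$ positions remain and must supply an average bid of $r$. An item with bid below $r$ is risky, because the unseen items might all bid exactly $r$, leaving no way to repair the deficit. An item with bid at least $r$ is safe, and it does not raise the required average.

The decoder should therefore use a multiplier just large enough to select safe items. Algorithm 1 keeps the multiplier proportional to $n-1$. It raises the constant of proportionality after each unsafe selection, which we call a *miss*, and it reserves $N$ positions for misses.

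> **Algorithm 1: Ascending Primal-Dual Decoder**
>
> **Data:** slate length $K$, target $R$, step size $\eta\in(0,1]$.
>
> 1. Set $N\gets\lceil\log_{1+\eta}(K^2/\eta)\rceil$, $\ n\gets K-N$, $\ r\gets(R-N-1)/K$, $\ \kappa\gets\eta/K$.
> 2. For each of the $K$ positions:
>    * If $R<N+1$ or $n<1+1/\eta$, allocate the best remaining item for $\lambda=0$.
>    * Otherwise, allocate the best remaining item $i$ for $\lambda=\kappa(n-1)$, and update as follows.
>      * *Hit* ($b_i\ge r$): set $r\gets r-\frac{b_i-r}{n-1}$, then $n\gets n-1$.
>      * *Miss* ($b_i<r$): set $\kappa\gets(1+\eta)\kappa$.

### 4.2 Theoretical Analysis

We first show that the caution of Algorithm 1 is unavoidable, and we compute its price.

**Statement 1.** *Let $\rho,z\in(0,1)$, $R=\rho K$ and $w=\min(\rho,1-\rho)$. Let $0<\delta<(1-z)/3$ and $m+2\le\delta K$. Suppose that a multiplier decoder with window $m$ has $\mathbf E[\mathrm{Viol}]\le V$ on every feasible instance. Then some feasible instance has $\mathrm{OPT}\ge zK$ and*

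$$\mathbf E[p(S)]\le (z^2+5\delta)K+\frac{V}{w\delta^2}.$$

The proof is in Appendix A.1. The decoder must spend a $1-z$ share of the slate on worthless items to secure the constraint. Only then does it see items of relevance $z$ that would have met the constraint on their own. Algorithm 1 shows that, to first order, this is the worst that can happen.

**Statement 2.** *On every feasible instance, Algorithm 1 satisfies*

$$\mathrm{Viol}\le 2N+2+\frac1\eta,\qquad p(S)\ge\frac{\mathrm{OPT}^2}{K}-2\eta K-3N-1-\frac1\eta .$$

*For $\eta=\sqrt{(\log K)/K}$, the violation and the additive error are both $O(\sqrt{K\log K})$.*

The proof is in Appendix A.2.

**Corollary (square law).** *Fix $\rho,z\in(0,1)$, and let $R=\rho K$ and $m=o(K)$. Consider multiplier decoders with window $m$ whose worst-case expected violation on feasible instances is $o(K)$. The largest expected relevance that they can guarantee when $\mathrm{OPT}\ge zK$ is $(z^2+o(1))K$. Their minimax expected regret is $(1/4+o(1))K$.*

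*Proof.* Let $\delta\to0$ sufficiently slowly in Statement 1, and apply Statement 2. For the regret, note that $z-z^2\le1/4$, with equality at $z=1/2$. ∎

Statement 1 exploits uncertainty about the bids. Bids are often metadata, so one might hope that knowing them restores sublinear regret. It does not.

**Statement 3.** *Let $4\mid K$, $R=K/2$ and $m<K/4$. Every multiplier decoder with window $m$, even one given all bids in advance, has a feasible instance on which*

$$\mathbf E[\mathrm{Regret}+2\,\mathrm{Viol}]\ge K/30-m/6.$$

The proof is in Appendix A.3. We do not claim that this constant is sharp.

### 4.3 Many Constraints

Now let the bids be vectors $b_j\in[0,1]^d$, with targets $R\in[0,K]^d$. Feasibility is defined coordinatewise, and a query $\lambda\in\mathbb R_+^d$ ranks items by $p_j+\langle\lambda,b_j\rangle$. Moor et al. treat one constraint as representative of the general case. We show that the two cases behave differently.

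Let $i_k$ be the best remaining item for $\lambda_k$, which is allocated at step $k$. Let $B_k$ be the total bid after $k$ steps. Starting from $\lambda_1=0$, use the update

$$c_k=b_{i_k}-\frac{R-B_{k-1}}K,\qquad \lambda_{k+1}=(\lambda_k-\eta w_kc_k)_+,\qquad w_k=(1-1/K)^{K-k}.\tag{1}$$

**Statement 4.** *With $\eta=K^{-1/3}$, on every feasible instance, rule (1) satisfies*

$$p(S)\ge(1-1/e)\,\mathrm{OPT}-O(dK^{2/3})$$

*and, in every coordinate, $b(S)\ge(1-1/e)R-O(dK^{2/3})$.*

**Statement 5.** *For every $\varepsilon>0$ there are $d\in\mathbb N$ and $\rho,c>0$ with the following property. Let all $d$ targets equal $\rho K$, and let $1\le m\le cK$. Every multiplier decoder with window $m$ has a feasible instance on which some constraint receives, in expectation, at most $(1-1/e+\varepsilon)\rho K$.*

The proofs are in Appendices A.4 and A.5. Thus one constraint can always be met up to $o(K)$. With many constraints, a share approaching $1/e$ of some target can be lost, even by a decoder that gives up relevance entirely.

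## 5 Worst-Case Evaluation

### 5.1 The Decoder of Moor et al.

SPDD uses $\lambda=e^{-\eta s}$, where $s$ is the sum of $b_j-R/K$ over the allocated items. It falls far short of the square law.

**Statement 6.** *Let $0<\delta<1/4$, $\delta K\in\mathbb N$ and $R=K/2$. There is a feasible instance with $\mathrm{OPT}\ge(1-2\delta)K$ on which, for every $\eta>0$, SPDD has*

$$p(S)\le4\delta K+\frac3\delta\Big(\frac{\ln(1/\delta)}\eta+\frac12\Big).$$

The proof is in Appendix A.6. For fixed $\delta$ and $\eta K\to\infty$, SPDD collects at most $(4\delta+o(1))K$. On the same instance, Algorithm 1 collects at least $(1-4\delta-o(1))K$.

For small $\delta$ and $\eta=K^{-1/2}$, this contradicts [1, Statement 2] at $\sigma_x=0$, although the multiplier stays bounded. The gap lies in their lower bound on the reward [1, Appendix A.1.3]. That argument equates the selected score with a maximum over all items, whereas the algorithm maximises over unallocated items.

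### 5.2 Summary

For one constraint, bounds of the form stated in [1] can be recovered up to logarithmic factors, provided that the update is changed and the benchmark $\mathrm{OPT}$ is replaced by $\mathrm{OPT}^2/K$. Within Definition 1, with window and violation $o(K)$, this benchmark is optimal to first order.

These are worst-case results for long slates. Our instances use at least three distinct bid values, which the formulation of [1] allows. They give no lower bound for binary bids and do not bear on the experiments of [1].

## 6 Conclusions

We determined the worst-case cost of steering a static, depleting catalogue through multipliers with a sublinear window. With one constraint and sublinear violation, the attainable average relevance is the square of the optimum. With many constraints, the attainable share of the targets tends to $1-1/e$. Better guarantees require wider access to the catalogue or assumptions on its structure.

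Several questions remain open. These include the sharp constant when bids are known, the exact threshold for each fixed $d\ge2$, and the extension of Statement 2 to drifting scores.

## A Appendix: Proofs

### A.1 Lower Bound for One Constraint

*Proof of Statement 1.* Let $u=1-z-\delta$, so that $u>2\delta$. We describe a bid by a number $x\in[0,1]$, through $b=\rho+w(x-u)\in[0,1]$. Then

$$\mathrm{Viol}=w\Big(uK-\sum_{j\in S}x_j\Big)_+ .$$

Let $h=\lceil\delta K\rceil$ and $G=\lfloor(u-\delta)K\rfloor$. The assumptions give $G-m\ge1$ and $h+G\le K$.

We use two instances. Both contain $h+m$ copies of the item $P$ with $(x,p)=(0,1)$, and $G$ copies of $Q=(1,0)$, at the same indices. Each contains $K$ further items:

* In instance I, they are copies of $(u,z)$. These form a feasible slate, so $\mathrm{OPT}\ge zK$.
* In instance II, they are copies of $(\xi,0)$, where $\xi=(uK-G)/(K-G)\in[\delta,u]$. All copies of $Q$, together with $K-G$ of these, meet the target exactly.

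The further items have $x+p<1$, so they lie strictly below the segment $PQ$. For every $\lambda\ge0$, they score strictly less than the better of $P$ and $Q$. No query returns them while at least $m$ copies of both $P$ and $Q$ remain.

Run the decoder on both instances with the same random bits. The runs agree until $h$ copies of $P$ or $G-m$ copies of $Q$ have been allocated, which happens within $K$ steps. Let $E$ be the event that the threshold for $P$ is reached first.

On $E$, the slate in instance II has

$$\sum_{j\in S}x_j\le G+(K-G-h)\xi=uK-h\xi .$$

Its violation is at least $w\delta^2K$, and hence $\Pr(E)\le V/(w\delta^2K)$.

Outside $E$, the slate in instance I contains at least $G-m$ copies of $Q$. Since $K-G\le(z+2\delta)K+1$,

$$p(S)\le h+m+z(K-G+m)\le z^2K+3\delta K+2m+2\le(z^2+5\delta)K .$$

Using $p(S)\le K$ on $E$ completes the proof. ∎

### A.2 Guarantee for Algorithm 1

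The idea is to follow the centroid of the optimal items that are still available. We compare its relevance with the height of the catalogue's upper hull, after adding one artificial point at the required bid $r$. A selection of low relevance moves that point to the left and lowers the hull. This compensates for the position that the selection uses.

Fix $H\ge1$. A *state* $(U,Y,n,r)$ consists of item sets $Y\subseteq U$, an integer $1\le n\le|Y|$ and a real number $r$, such that the *surplus*

$$X=\sum_{j\in Y}(b_j-r)$$

is non-negative. Let $\bar b\ge r$ and $a$ be the mean bid and the mean relevance of $Y$.

Call a non-increasing affine function $\Lambda$ *valid* for $(U,r)$ if $\Lambda(r)\ge H$ and $\Lambda(b_j)\ge p_j$ for all $j\in U$. Define the *height* and the *potential* of the state by

$$\ell=\inf_{\Lambda\text{ valid}}\Lambda(\bar b),\qquad \Phi=\frac{n\,a^2}{\ell},$$

where $a^2/\ell=0$ if $a=0$. Averaging over $Y$ gives $\ell\ge a$, and the constant function $H$ is valid. Hence $a\le\ell\le H$ and

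$$na^2/H\le\Phi\le n.\tag{2}$$

**Lemma 1.** *Consider a state with $n\ge2$. Let $i$ maximise $p_j+\lambda b_j$ over $U$ for some $\lambda\ge0$, and put $r'=r-(b_i-r)/(n-1)$. Suppose that*

$$b_i\ge r\qquad\text{and}\qquad p_i+\lambda(b_i-r')\le H.$$

*Then $(U\setminus\{i\},Y\setminus\{i\},n-1,r')$ is a state, with surplus $X'\ge X$ and potential $\Phi'\ge\Phi-p_i$.*

*Proof.* Removing $i$ reduces the surplus by at most $b_i-r$. At least $n-1$ items remain in $Y$, so replacing $r$ by $r'$ adds at least $(n-1)(r-r')=b_i-r$. This proves the first claim. For the potential, we may assume $a>0$.

*Step 1: moving from $r$ to $r'$.* Let $\ell_1$ be the height for $U$, $Y$ and $r'$. Since $r'\le r$, a function valid for $(U,r)$ is valid for $(U,r')$. Thus $a\le\ell_1\le\ell$. We claim that

$$(n-1)\,\ell\ge\big(n-\min(1,p_i/a)\big)\,\ell_1.\tag{3}$$

This is immediate if $p_i\ge a$, so let $p_i<a$. The line $\Lambda_0(b)=p_i-\lambda(b-b_i)$ lies on or above all items of $U$. Hence $\Lambda_0(\bar b)\ge a>p_i$, which forces $\bar b<b_i$.

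Among the items $j\in U$ with $b_j\ge b_i$, choose one for which the line $\Lambda_1$ through $(r',H)$ and $(b_j,p_j)$ has the largest slope. This line is non-increasing, and it is valid for $(U,r')$ for the following reasons.

* It dominates the items with bid at least $b_i$, by the choice of $j$.
* It dominates $\Lambda_0$ at $r'$ and at $b_i$, and therefore on $[r',b_i]$.
* It is at least $H\ge1$ to the left of $r'$.

Consequently $h:=\Lambda_1(\bar b)\ge\ell_1\ge a$. We also have $0\le p_j\le\Lambda_0(b_j)\le p_i<a$.

Every function valid for $(U,r)$ dominates the segment from $(r,H)$ to $(b_j,p_j)$. Evaluating at $\bar b\in[r,b_j]$ gives

$$\ell-p_j\ge(H-p_j)\frac{b_j-\bar b}{b_j-r}=(h-p_j)\frac{b_j-r'}{b_j-r}=(h-p_j)\Big(1+\frac{s}{n-1}\Big),$$

where $s=(b_i-r)/(b_j-r)$.

Put $\bar s=(b_i-\bar b)/(b_j-\bar b)$. Since $r\le\bar b<b_i\le b_j$, we have $0<\bar s\le s\le1$. Moreover,

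$$p_i=(1-\bar s)\Lambda_0(\bar b)+\bar s\Lambda_0(b_j)\ge(1-\bar s)a+\bar sp_j ,$$

so $s\ge\bar s\ge(a-p_i)/(a-p_j)$. Using $h\ge a>p_j\ge0$, we obtain

$$(n-1)(\ell-h)\ge\frac{h-p_j}{a-p_j}(a-p_i)\ge\frac ha(a-p_i).$$

Together with $h\ge\ell_1$, this proves (3).

Let $c=a/\ell_1\le1$ and $\Phi_1=(n-1)a^2/\ell_1=(n-1)ca$. By (3),

$$\Phi_1\ge\Phi-\frac a\ell\min(a,p_i)\ge\Phi-\min(ca,p_i).\tag{4}$$

*Step 2: removing $i$.* Removing an item from $U$ preserves validity. If $i\notin Y$, then $\Phi'\ge\Phi_1$ and we are done.

Otherwise, let $y=|Y|$, and let $a'$ and $\ell'$ be the new mean relevance and height. Every valid function has $\Lambda(b_i)\ge p_i$. Since such functions are affine,

$$(y-1)a'=ya-p_i,\qquad (y-1)\ell'\le y\ell_1-p_i .$$

The inequality $a'^2/\ell'\ge2ca'-c^2\ell'$ now yields

$$(y-1)\frac{a'^2}{\ell'}\ge yca-(2c-c^2)p_i\ge(y-1)ca-(p_i-ca).$$

As $n\le y$, it follows that $\Phi'\ge\Phi_1-(p_i-ca)_+$. We combine this with (4) and the identity $\min(ca,p_i)+(p_i-ca)_+=p_i$. ∎

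*Proof of Statement 2.* If $R<N+1$, the algorithm returns the $K$ most relevant items, and both bounds hold. If $K-N<1+1/\eta$, both bounds are trivial. Assume that neither case occurs. Write $n_0$ and $r_0\in[0,1]$ for the initial values, and call the hits and misses *active* steps.

*An invariant.* Let $H=(1+\eta)^2$, and let $U$ be the set of unallocated items. Throughout the active steps,

$$p_j+\kappa n(b_j-r)\le H\qquad\text{for all }j\in U.\tag{5}$$

Initially this holds because $\kappa n\le\eta$ and $r_0\ge0$.

At a hit, $(n-1)(b_i-r')=n(b_i-r)$. Thus, for every $j\in U$,

$$p_j+\lambda(b_j-r')\le p_i+\lambda(b_i-r')=p_i+\kappa n(b_i-r)\le H .$$

This preserves (5) and also verifies the hypothesis of Lemma 1.

At a miss, the optimality of $i$ and $b_i<r$ give $\lambda(b_j-r)\le1-p_j$ for all $j\in U$. The new value of $\kappa n$ is $\theta\lambda$, where $\theta=(1+\eta)n/(n-1)\in[1,H]$. Since $p_j+\theta(1-p_j)\le\theta$, the invariant is again preserved.

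*The number of misses.* Let $S^*$ be an optimal slate. Let $D$ contain the items allocated in the first $N$ misses, or in all misses if there are fewer. We start from $Y=S^*\setminus D$. Then $|Y|\ge n_0$, and the surplus is at least $R-N-Kr_0=1$.

Lemma 1 applies to each hit. Each of the first $N$ misses removes an item outside $Y$, which preserves the surplus and cannot decrease $\Phi$.

After $N$ misses, every active step has $\lambda\ge\kappa\ge K$. Since the surplus is at least $1$ and $|Y|\le K$, some $j\in Y$ has $b_j-r\ge1/K$. This item has $p_j+\lambda(b_j-r)\ge1$, whereas any item with $b_i<r$ has $p_i+\lambda(b_i-r)<1$. Hence there is no further miss.

There are also at most $n_0-1$ hits. The active steps therefore end before the slate is full, with final values $n_1<1+1/\eta$ and $r_1\le r_0\le1$.

*Violation.* Each hit reduces $nr$ by exactly $b_i$. Thus

$$b(S)\ge n_0r_0-n_1r_1\ge Kr_0-N-n_1\ge R-2N-2-1/\eta .$$

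*Relevance.* The initial mean relevance $a_0$ of $Y$ is at least $(\mathrm{OPT}-N)_+/K$. Hence $n_0a_0^2\ge Ka_0^2-N\ge\mathrm{OPT}^2/K-3N$. We sum Lemma 1 over the hits and use (2) and $1/H\ge1-2\eta$:

$$p(S)\ge\frac{n_0a_0^2}{H}-n_1\ge\frac{\mathrm{OPT}^2}K-3N-2\eta K-1-\frac1\eta .\qquad∎$$

### A.3 Lower Bound with Known Bids

*Proof of Statement 3.* Let $\delta=1/120$. Both instances contain $K/4$ copies of $P$ with $(b,p)=(0,1)$ and $K/4$ copies of $Q=(1,0)$. They also contain $K$ items with bid $2/3$ and $K$ items with bid $1/3$. The relevances of these two groups are, respectively,

* $1/3-\delta$ and $0$ in instance I;
* $0$ and $2/3-\delta$ in instance II.

In instance I, take all copies of $P$ and $3K/4$ items with bid $2/3$. In instance II, take all copies of $Q$ and $3K/4$ items with bid $1/3$. These slates are feasible and show that $\mathrm{OPT}\ge(1/2-\delta)K$ in both instances.

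Let $Z=\mathrm{Regret}+2\,\mathrm{Viol}+\delta K$. For every $\mu\in[0,2]$,

$$Z\ge(1+\mu)K/2-p(S)-\mu b(S).$$

All items have $p+b\le1$, so $\mu=1$ shows that $Z\ge0$ always.

The two additional groups lie strictly below the segment $PQ$. As in Appendix A.1, the runs agree until $K/4-m$ copies of $P$ or of $Q$ have been allocated.

If $Q$ reaches this number first, then in instance I,

$$p(S)\le\frac K4+\frac13\Big(\frac K2+m\Big)=\frac{5K}{12}+\frac m3 .$$

If $P$ reaches it first, consider instance II. The quantity $p+2b$ equals $1$ for $P$, equals $2$ for $Q$, and is at most $4/3$ otherwise. Therefore

$$p(S)+2b(S)\le\frac{4K}3+\frac23\cdot\frac K4-\frac13\Big(\frac K4-m\Big)=\frac{17K}{12}+\frac m3 .$$

Taking $\mu=0$ and $\mu=2$ respectively gives $Z\ge K/12-m/3$ in each case. One of the two cases has probability at least $1/2$. On the corresponding instance, $\mathbf E[Z]\ge K/24-m/6$, and we subtract $\delta K$. ∎

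### A.4 Guarantee for Many Constraints

*Proof of Statement 4.* Let $A_k$ be the relevance collected in $k$ steps. Before step $k$, the unallocated items of an optimal slate have total relevance at least $(\mathrm{OPT}-A_{k-1})_+$ and total bid at least $R-B_{k-1}$. There are at most $K$ of them, and all scores are non-negative. The selected item therefore has at least a $1/K$ share of their total score (compare [11, Lemma 4.1]). This gives

$$p_{i_k}+\langle\lambda_k,c_k\rangle\ge(\mathrm{OPT}-A_{k-1})_+/K.\tag{6}$$

In particular, $\langle\lambda_k,c_k\rangle\ge-1$. Since $\|c_k\|_\infty\le2$ and $w_k\le1$,

$$\|\lambda_{k+1}\|_2^2\le\|\lambda_k\|_2^2-2\eta w_k\langle\lambda_k,c_k\rangle+4\eta^2d .$$

Summing over $k$ yields both

$$\sum_kw_k\langle\lambda_k,c_k\rangle\le2\eta dK\qquad\text{and}\qquad\|\lambda_{K+1}\|_2^2\le2\eta K+4\eta^2dK .$$

By (6), $\mathrm{OPT}-A_k\le(1-1/K)(\mathrm{OPT}-A_{k-1})+\langle\lambda_k,c_k\rangle$. Unrolling this recursion gives $\mathrm{OPT}-A_K\le\mathrm{OPT}/e+2\eta dK$.

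Similarly, $R-B_k=(1-1/K)(R-B_{k-1})-c_k$, and (1) implies $-\eta w_kc_k\le\lambda_{k+1}-\lambda_k$. Hence, in every coordinate,

$$R-B_K\le R/e+\lambda_{K+1}/\eta\le R/e+\sqrt{2K/\eta+4dK}.$$

Substituting $\eta=K^{-1/3}$ completes the proof. ∎

### A.5 Lower Bound for Many Constraints

We arrange the catalogue in levels, each hidden beneath the previous one. At each level, only one scarce type helps a secret constraint, and the decoder wastes positions while searching for it. The supply of that type is geometric, so concentrating the search on a few types brings no advantage.

*Proof of Statement 5.* Fix an integer $L\ge2$. Let $\gamma=L^{-2}$ and $q_s=L^{2(L+2-s)}$ for $1\le s\le L$, so that $q_{s+1}=\gamma q_s$ and $q_L=\gamma^{-2}$. Assume that $K\ge L(L+1)q_1$.

Consider a tree of depth $L$ whose nodes at depth $s-1$ have $q_s$ children. Its $d=\prod_sq_s$ leaves are the constraints. We identify each node with the set of leaves below it.

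*The random instance.* Draw a uniform root-to-leaf path $v_0,\dots,v_L$. Independently, draw independent geometric variables $\nu_s\in\{1,2,\dots\}$ with parameters $\pi_s=Lq_s/K\le1/(L+1)$. Put

$$x_s=q_s\nu_s/K,\qquad g_1=1,\qquad g_{s+1}=g_se^{-x_s}.$$

Then $\mathbf E[x_s]=1/L$, $\mathbf E[x_s^2]\le2/L^2$, and

$$g_s-g_{s+1}\le x_sg_s\le g_s-g_{s+1}+x_s^2/2.\tag{7}$$

Let $f_s=\sum_{t<s}g_t\mathbf 1_{v_{t-1}\setminus v_t}$. Level $s\le L$ has one type for each child $v$ of $v_{s-1}$, and level $L+1$ has a single *final* type. Their vectors are

$$y_{s,v}=f_s+q_sg_s\mathbf 1_v,\qquad y_{L+1}=f_{L+1}+g_{L+1}\mathbf 1_{v_L}.$$

Let $\beta=1/(2q_1)$. An item of level $s$ with vector $y$ has relevance $1/s$ and bid $\beta(1+\gamma)^{L+1-s}y$. This bid lies in $[0,1]^d$, because the entries of $y$ are at most $q_1$ and $(1+\gamma)^L\le e^{1/L}\le2$. Every target is $\rho K$, where $\rho=\beta(1-\gamma)$.

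Each type occupies a block of $K+m$ indices, determined by its level and its position among its siblings. For the *scarce* type $(s,v_s)$, only the first $\min(K+m,\nu_s+m-1)$ indices hold copies. The rest of that block holds null items, with zero relevance and zero bid. All other blocks are full. In particular, $M$ is not random.

*Feasibility.* We have $\mathbf E\sum_s\nu_s\le K/q_L=\gamma^2K$. Hence $\sum_s\nu_s\le\gamma K$ with probability at least $1-\gamma$. In that case, take $\nu_s$ copies of each scarce type and fill the slate with the final type.

Consider a leaf in $v_{t-1}\setminus v_t$, or the leaf $v_L$ with $t=L+1$. By (7), it receives at least

$$\beta K\Big(\sum_{s<t}x_sg_s+(1-\gamma)g_t\Big)\ge\beta K(1-\gamma g_t)\ge\rho K .$$

*Deeper levels are hidden.* For $s\le L$, the mean of the level-$s$ vectors is $\bar y_s=f_{s+1}+g_s\mathbf 1_{v_s}$. Every vector of level $s+1$ is coordinatewise at most $\bar y_s+\gamma y_{s,v_s}$. For $s<L$ this follows from $q_{s+1}g_{s+1}\le\gamma q_sg_s$, and for $s=L$ it follows from $g_{L+1}\le g_L$.

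After scaling, every bid of level $s+1$ is therefore dominated by a convex combination of the bids of level $s$. By transitivity, the same holds for all deeper levels. Deeper items and null items also have strictly smaller relevance. No query returns them while at least $m$ copies of every level-$s$ type remain.

*The search takes almost the whole slate.* Stage 1 starts with the run. Stage $s\le L$ ends when the $\nu_s$-th copy of its scarce type is allocated, and the next stage then starts. During stage $s$, at least $m$ copies of each level-$s$ type remain, so no deeper item is returned or allocated. Let $T_s$ be the number of allocations in stage $s$, with $T_s=\infty$ if the stage does not start or does not end.

Condition on the decoder's random bits and on $(v_t,\nu_t)_{t<s}$. These determine the earlier stages and the vectors of level $s$. During stage $s$, an answer depends only on the earlier levels and on the first $m$ unallocated indices in each level-$s$ block. All of those indices hold real copies. Until the stage ends, the decoder therefore follows one fixed sequence of actions, which does not depend on $(v_s,\nu_s)$ or on later variables.

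For $\tau\ge0$, let $n_v$ count the copies of type $(s,v)$ among the first $\lfloor\tau\rfloor$ allocations of this sequence, or among all of them if there are fewer. Then $\sum_vn_v\le\tau$. By convexity, the conditional probability that $T_s>\tau$ is at least

$$\frac1{q_s}\sum_v(1-\pi_s)^{n_v}\ge(1-\pi_s)^{\tau/q_s}\ge e^{-(L+1)\tau/K}.$$

The last step uses $-\ln(1-\pi_s)\le\pi_s(L+1)/L$.

It follows that $\sum_sT_s$ stochastically dominates a sum $\Gamma$ of $L$ independent exponential variables with mean $K/(L+1)$. The number $F$ of allocated final items is at most $(K-\sum_sT_s)_+$. Thus

$$\mathbf E[F]\le\mathbf E|K-\Gamma|\le\frac{K(1+\sqrt L)}{L+1}\le\frac{2K}{\sqrt L}.$$

*The secret constraint.* Only the scarce types and the final type contribute to the leaf $v_L$. By (7), its total $W$ satisfies

$$W\le\beta e^{1/L}\Big(\sum_s(\nu_s+m)q_sg_s+F\Big)\le\beta e^{1/L}\Big(K(1-g_{L+1})+\frac K2\sum_sx_s^2+mLq_1+F\Big).$$

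Jensen's inequality gives $\mathbf E[g_{L+1}]\ge1/e$. Since $W\ge0$ and the instance is feasible with probability at least $1-\gamma$,

$$\frac{\mathbf E[W\mid\text{feasible}]}{\rho K}\le\frac{e^{1/L}}{(1-\gamma)^2}\Big(1-\frac1e+\frac3{\sqrt L}+\frac{mLq_1}K\Big).$$

Choose $L$ large and then $c$ small. For $1\le m\le cK$, the assumption on $K$ holds and the right-hand side is at most $1-1/e+\varepsilon$. By averaging, some feasible realisation satisfies the same bound. ∎

### A.6 Worst Case of SPDD

*Proof of Statement 6.* The catalogue has four types.

| Type | Bid | Relevance | Copies |
|---|---|---|---|
| $A$ | $0$ | $1$ | $K$ |
| $B$ | $1/2-\delta$ | $1-2\delta$ | $K$ |
| $C$ | $1$ | $1-\delta$ | $2\delta K$ |
| $D$ | $1/2$ | $0$ | $K$ |

All copies of $C$, together with $(1-2\delta)K$ copies of $B$, have total bid $(1/2+2\delta^2)K$. Thus $\mathrm{OPT}\ge(1-2\delta)K$.

Recall that $\lambda=e^{-\eta s}$, and note that $A$ and $D$ are available at every step. Only $C$ increases $s$, and $C$ scores at least as much as $A$ only if $\lambda\ge\delta$. Only $A$ and $B$ decrease $s$, and either scores at least as much as $D$ only if $\lambda\le1/\delta$. Since $s$ starts at $0$ and moves by at most $1/2$ per step, at all times

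$$|s|\le\bar s:=\eta^{-1}\ln(1/\delta)+1/2 .$$

While a copy of $C$ remains, it strictly dominates $B$, so $B$ is not selected. During this period, $2s$ equals the number of allocated copies of $C$ minus the number of allocated copies of $A$. The period therefore contains at most $4\delta K+2\bar s$ items of positive relevance.

Once $C$ is exhausted, $s$ cannot increase, and each item of positive relevance lowers it by at least $\delta$. There are at most $2\bar s/\delta$ such items. Altogether,

$$p(S)\le4\delta K+2\bar s+2\bar s/\delta\le4\delta K+3\bar s/\delta .\qquad∎$$
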